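# $C^{1,1}$ ESTIMATES AND LINEARLY CONVERGENT SEQUENTIAL MINIMIZATION FOR ELLIPTIC QUASI-VARIATIONAL INEQUALITIES WITH SEMICONCAVE GRADIENT BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-constrained problems for the $p$-Laplacian, $1<p<\infty$, are studied on a bounded $C^3$ domain with zero boundary values and an arbitrary Lipschitz load. For a positive, Lipschitz, semiconcave gradient bound, the solution of the variational inequality is shown to have bounded second derivatives up to the boundary. This holds everywhere if $p=2$, and wherever the gradient stays away from zero otherwise. The estimate yields Lipschitz dependence of the solution on such bounds. These results are applied to the quasi-variational inequality with the pointwise constraint $|\nabla u|\le G(x,u)$, where $G$ lies between two positive constants, $G$ and $\nabla_xG$ are Lipschitz, and $G$ is semiconcave in $u$. Kim's law for superconductors is included. A sequential minimization method that retains sufficiently many earlier iterates is proved to converge linearly from any regular starting point, with no smallness condition on the load or on $G$. The method without memory converges linearly for weak coupling, and a one-dimensional example shows that it can otherwise cycle.

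**Key words.** quasi-variational inequality, gradient constraints, optimal regularity, sequential minimization, $p$-Laplacian

**AMS subject classifications.** 35B65, 35J87, 47J20, 49J40, 65K15

## 1. Introduction

Critical-state models of superconductivity, plasticity, and electrostatics lead to quasi-variational inequalities (QVIs) in which the admissible size of the gradient depends on the unknown [14, 18]. The dependence is often pointwise. The standard example is Kim's law $|\nabla u|\le\alpha_0(1+\beta_0|u-h|)^{-1}$.

Let $S(\varphi)$ denote the solution of the variational inequality (VI) with the fixed constraint $|\nabla u|\le\varphi$. Hintermüller and Rautenberg [11] proposed solving a QVI with bound $\Phi(u)$ by the sequence of convex minimizations
$$u_{n+1}=S(\Phi(u_n)).\tag{1.1}$$
They proved contractivity for separated bounds $\Phi(u)=\lambda(u)\phi$ with a scalar functional $\lambda$, small loads, and a class of operators that excludes the $p$-Laplacian with $p>2$. They observed linear convergence beyond this setting and asked for weaker conditions under which the iteration map is Lipschitz continuous. The contraction argument was developed further, still for separated bounds, in [18, section 2.5]. Other approximation schemes, with results on limit points, are found in [3, 13]. We know of no linear convergence theorem in function space for pointwise bounds, even for small data. The obstruction is that the known general estimate for $S$ is only of Hölder type.

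Behind this lies a question of regularity. The $W^{2,q}$ theory of the VI for $q<\infty$ goes back to Brezis and Stampacchia [4]. See [22] and [2, Theorem 3.2] for variable bounds, and [6] for $C^{1,\alpha}$ results for degenerate operators. Caffarelli and Rivière [5] obtained bounded second derivatives for a constant load and bound, and Safdari [19] did so for general convex constraints and functionals independent of $x$. In those cases the VI is equivalent to an obstacle problem. Second derivative bounds are also known for the equation $\max(-\Delta u-f,|\nabla u|-\varphi)=0$; see [7]. For variable data the VI is in general equivalent to neither problem [18, section 2.3].

In this paper we prove three results, under the hypotheses listed in section 2.

- Theorem 3.3 bounds the second derivatives of $S(\varphi)$ for Lipschitz loads of arbitrary sign and semiconcave bounds, in every dimension. For $p\ne2$ the estimate holds away from critical points. It grows only like the square root of the semiconcavity constant of $\varphi$, which prevents a loss of regularity under iteration.
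- Theorem 4.3 is a Lipschitz stability estimate for these regular solutions, both for the VI and for the QVI.
- Theorem 5.3 shows that (1.1) converges linearly for pointwise bounds of any strength, once the bound is replaced by a geometric mean over sufficiently many dyadically chosen earlier iterates. For $p\ne2$ these iterates are first flattened near their critical points.

Section 2 fixes the setting. Sections 3, 4, and 5 treat regularity, stability, and the algorithm. Section 6 gives an example in which (1.1) cycles, and section 7 discusses the limits of the results. Appendix A contains an auxiliary estimate.

**Notation.** We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, and $|\cdot|$ for the Euclidean norm and the associated matrix norm. Functions in $W_0^{1,p}(\Omega)$ are extended by zero. The positive constants $c$ and $C$ may change from line to line.

## 2. Problem formulation

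Let $\Omega\subset\mathbb R^l$, $l\ge1$, be a bounded domain of class $C^3$. Let $1<p<\infty$, $f\in W^{1,\infty}(\mathbb R^l)$, and $0<\nu\le\bar\nu$. We refer to these objects as *the data*. Put
$$a(\xi)=|\xi|^{p-2}\xi,\qquad V(\xi)=|\xi|^{(p-2)/2}\xi,\qquad \Delta_pv=\operatorname{div}a(\nabla v).$$
For $\nu\le\varphi\le\bar\nu$ let $K(\varphi)=\{v\in W_0^{1,p}(\Omega):|\nabla v|\le\varphi\text{ a.e.}\}$. Then $u=S(\varphi)$ is the minimizer of $\int_\Omega(|\nabla v|^p/p-fv)$ over $K(\varphi)$. Equivalently,
$$u\in K(\varphi):\quad\int_\Omega a(\nabla u)\cdot\nabla(v-u)\ge\int_\Omega f(v-u)\quad\forall v\in K(\varphi).\tag{2.1}$$

Given $G:\mathbb R^l\times\mathbb R\to[\nu,\bar\nu]$, we consider the problem
$$\text{find }u\text{ such that }u=S(G(\cdot,u)).\tag{$\mathrm P_{\rm QVI}$}$$
The function $g=\log G$ is assumed to satisfy the following for some $N\ge1$.

**H1.** The functions $g$ and $\nabla_xg$ are $N$-Lipschitz on $\mathbb R^l\times\mathbb R$.

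**H2.** The inequality $\partial_s^2g(x,s)\le N$ holds in the sense of distributions.

The *coupling strength* $\omega\le N$ is the larger of the Lipschitz constants of $g$ and $\nabla_xg$ with respect to $s$.

*Example* 2.1. If $G\le\bar\nu$, every solution satisfies $|u|\le\bar\nu\operatorname{diam}\Omega$, so $G$ may be modified for large $|s|$. After such a modification, Kim's law with any constants $\alpha_0,\beta_0>0$ and $h\in\mathbb R$ satisfies the hypotheses, since its kink at $s=h$ is concave.

For $\Lambda\ge1$ define
$$\mathcal B_\Lambda=\{\varphi:\mathbb R^l\to[\nu,\bar\nu]\ :\ \log\varphi\text{ is }\Lambda\text{-Lipschitz},\ D^2\log\varphi\le\Lambda^2I\},\qquad\mathcal S_\Lambda=S(\mathcal B_\Lambda),$$
with the Hessian taken in the sense of distributions. The class $\mathcal B_\Lambda$ is closed under weighted geometric means. We call the elements of $\bigcup_\Lambda\mathcal S_\Lambda$ *regular*. Errors are measured in the metric
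$$\mathcal E(u,v)=\|u-v\|_2+\|V(\nabla u)-V(\nabla v)\|_2 ,$$
which is the $H^1$ distance when $p=2$. Recall that, up to factors depending on $p$,
$$(a(\xi)-a(\eta))\cdot(\xi-\eta)\simeq|V(\xi)-V(\eta)|^2\simeq(|\xi|+|\eta|)^{p-2}|\xi-\eta|^2.\tag{2.2}$$
Moreover, $a(\xi)-a(\eta)=A(\xi-\eta)$ for a symmetric matrix $A\simeq(|\xi|+|\eta|)^{p-2}I$.

We use three known facts.

**F1.** For $\nu\le\varphi_1,\varphi_2\le\bar\nu$ one has $\|\nabla S(\varphi_1)-\nabla S(\varphi_2)\|_p\le C\|\varphi_1-\varphi_2\|_\infty^{1/\max(p,2)}$. See [11, Lemma 4.1] and [18, Theorem 2].

**F2.** If $v\in W_0^{1,p}(\Omega)$ and both $v$ and $\Delta_pv$ are bounded, then $v\in C^{1,\alpha}(\bar\Omega)$ for some $\alpha\in(0,1)$ [15]. The estimate is local. The $C^\alpha$ norm of $\nabla v$ on $\Omega\cap B_1(x)$ is controlled by $l$, $p$, $\operatorname{osc}_{B_2(x)}v$, $\|\Delta_pv\|_\infty$, and the local charts of $\partial\Omega$.

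**F3.** Near a point of $\bar\Omega$ where $|\nabla v|>\tau>0$, such a function $v$ belongs to $W^{2,q}$ for all $q<\infty$. The local bounds depend on $q$, $\tau$, and the quantities in F2. There $v$ is twice differentiable a.e., and $\Delta_pv=Da(\nabla v):D^2v$. If $\Delta_pv$ is Lipschitz, then $v$ is $C^2$ in $\Omega\cap\{\nabla v\ne0\}$. These are consequences of F2 and the uniformly elliptic theory [10, Chapters 6, 8, and 9].

## 3. Regularity of the subproblems

In this section constants depend only on $l,p,\nu,\bar\nu$, $\|f\|_{W^{1,\infty}}$, and the local charts of $\partial\Omega$, unless stated otherwise. They do not depend on the diameter of $\Omega$.

In the next two lemmas $\varphi\in\mathcal B_1$ is smooth. Let $d$ be the distance on $\mathbb R^l$ induced by the length $\int\varphi(\gamma)|\gamma'|$, and put $\delta=d(\cdot,\mathbb R^l\setminus\Omega)$. Then $K(\varphi)$ consists of the functions that are $1$-Lipschitz for $d$ and vanish outside $\Omega$. They satisfy $|v|\le\delta$.

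**Lemma 3.1.** (a) *Let $r=|x-y|>0$. There are vectors $P,Q$ with $|P|=\varphi(x)$, $|Q|=\varphi(y)$, and $|P-Q|\le Cr$ such that, for small $\xi,\eta$,*
$$d(x+\xi,y+\eta)-d(x,y)-P\cdot\xi+Q\cdot\eta\le C\begin{cases}|\xi-\eta|^2/r+r(|\xi|^2+|\eta|^2),&r\le1,\\ |\xi|^2+|\eta|^2,&r\ge1.\end{cases}$$

(b) *For each $x\in\Omega$ there is $P$ with $|P|=\varphi(x)$ such that $\delta(x+\xi)\le\delta(x)+P\cdot\xi+C|\xi|^2$ for small $\xi$.*

*Proof.* Let $\gamma:[0,L]\to\mathbb R^l$ be a minimizing geodesic from $y$ to $x$, parametrized by Euclidean arclength. Then $r\le L\le Cr$ and $(\varphi(\gamma)\gamma')'=\nabla\varphi(\gamma)$. In particular $|\gamma''|\le1$, and the vectors $P=\varphi(x)\gamma'(L)$ and $Q=\varphi(y)\gamma'(0)$ satisfy $|P-Q|\le Cr$.

Let $h:[0,L]\to\mathbb R^l$ be Lipschitz, with $h(0)=\eta$, $h(L)=\xi$, and $|h'|\le1/2$. Denote by $h'_\perp$ the component of $h'$ orthogonal to $\gamma'$. Then $|\gamma'+h'|\le1+\gamma'\cdot h'+|h'_\perp|^2$. Since $|\nabla\varphi|\le C$ and $D^2\varphi\le CI$,
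$$\varphi(\gamma+h)|\gamma'+h'|\le\varphi(\gamma)+(\varphi(\gamma)\gamma'\cdot h)'+C\big(|h|^2+|h||h'|+|h'_\perp|^2\big).\tag{3.1}$$
To obtain (a), integrate (3.1). For $r\le1$ take $h$ affine. For $r\ge1$ take $h$ zero on $[1/2,L-1/2]$ and affine on the two remaining intervals.

For (b), choose $y\in\partial\Omega$ with $d(x,y)=\delta(x)$. If $r\ge1$, use (a) with $\eta=0$. Let $r<1$. By the minimality of $y$, the vector $n=\gamma'(0)$ is normal to $\partial\Omega$. Write $\xi=\eta+tn$ with $\eta\perp n$, and take $h$ affine. Then $h'=tn/L$, and $|h'_\perp|\le|t|$ because $|\gamma'-n|\le L$. Hence the integrated remainder in (3.1) is at most $C|\xi|^2$. Since $Q\cdot\eta=0$ and $\delta(y+\eta)\le C|\eta|^2$, the claim follows. ∎

The next lemma is a doubling-of-variables computation in the manner of Ishii and Lions [12]. What matters is that the gain from the Hessians has the same order in $|x-y|$ as the error.

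**Lemma 3.2.** *Let $v$ be twice differentiable at the points in question. Put $X=D^2v(x)$, $Y=D^2v(y)$, and $\Delta_pv=Da(\nabla v):D^2v$.*

(a) *If $x\ne y$ and $(x',y')\mapsto v(x')-v(y')-d(x',y')$ has a local maximum at $(x,y)$, then*
$$\Delta_pv(x)-\Delta_pv(y)\le\min(|x-y|,1)\,\big(C-c|X|-c|Y|\big).$$

(b) *If $v-\delta$ has a local maximum at $x\in\Omega$, then $\Delta_pv(x)\le C-c|X|$.*

*In both cases $|\nabla v|=\varphi$ at these points. For this assertion one derivative suffices.*

*Proof.* Lemma 3.1 gives $\nabla v(x)=P$ and, in case (a), $\nabla v(y)=Q$. On $\{\nu\le|\xi|\le\bar\nu\}$ the matrix $Da$ is Lipschitz and uniformly positive definite. Thus an upper bound $X\le CI$ implies $Da(P):X\le C-c|X|$. This proves (b). It also proves (a) when $r=|x-y|$ is at least a fixed number $r_0>0$, for then $X\le CI$ and $-Y\le CI$.

Let $r<r_0\le1$, with $r_0$ chosen below. Lemma 3.1 gives
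$$X\xi\cdot\xi-Y\eta\cdot\eta\le C_0\big(|\xi-\eta|^2/r+r|\xi|^2+r|\eta|^2\big)\quad\forall\xi,\eta.\tag{3.2}$$
Taking $\xi=\eta$ shows that $Z:=Y-X+2C_0rI\ge0$. Therefore
$$\Delta_pv(x)-\Delta_pv(y)=Da(P):(X-Y)+(Da(P)-Da(Q)):Y\le-c_1|Z|+C_1r(1+|Y|),\tag{3.3}$$
where we may assume $C_1\ge c_1$. Put $T=2C_1/c_1$ and $r_0=1/T$. Let $\xi$ be a unit eigenvector of $Y$ with eigenvalue $\pm|Y|$, and insert $\eta=(1\mp Tr)\xi$ in (3.2). This gives
$$Tr|Y|\le|Z|+C_0(T^2+5)r .$$
Hence the right side of (3.3) is bounded both by $Cr-c_1|Z|/2$ and by $Cr-C_1r|Y|$. Average these two bounds and use $|X|\le|Y|+|Z|+2C_0$. ∎

**Theorem 3.3.** *There are constants $\alpha\in(0,1)$ and $C$, depending only on the data, and constants $C_\tau$, depending also on $\tau>0$, such that every $u\in\mathcal S_\Lambda$, $\Lambda\ge1$, satisfies*
$$\|\Delta_pu\|_\infty\le C\Lambda,\qquad|\nabla u(x)-\nabla u(y)|\le C(\Lambda|x-y|)^\alpha\quad(x,y\in\bar\Omega),\tag{3.4}$$
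$$|D^2u|\le C_\tau\Lambda\quad\text{a.e. in }\{|\nabla u|>\tau\}.\tag{3.5}$$
*If $p=2$, then $u\in C^{1,1}(\bar\Omega)$ and $\|D^2u\|_\infty\le C\Lambda$.*

*Proof.* The function $\Lambda u(\cdot/\Lambda)$ solves the VI on $\Lambda\Omega$ with load $\Lambda^{-1}f(\cdot/\Lambda)$ and a bound in $\mathcal B_1$. The dilation worsens neither the charts nor the norm of the load, so we may assume $\Lambda=1$. By F1 and mollification of $\log\varphi$, we may also assume that $\varphi$ is smooth.

*Step 1: $\Delta_pu\in L^\infty(\Omega)$.* We adapt the resolvent argument of [4]. Let $M$ be the constant $C$ of Lemma 3.2(b), and let $\beta_k(t)=\max(-1,\min(kt,1))$. For small $\epsilon>0$, convex minimization gives $v_k\in W_0^{1,p}(\Omega)$ with
$$v_k-\epsilon\Delta_pv_k+\epsilon M\beta_k(v_k)=u.\tag{3.6}$$
Truncation shows $\|v_k\|_\infty\le\|u\|_\infty$. By F2 and F3, for fixed $\epsilon$ the $v_k$ are bounded in $C^{1,\alpha}(\bar\Omega)$, and they are $C^2$ wherever their gradient is nonzero.

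Suppose that the maximum of $v_k-\delta$ exceeds $1/k$. It is then attained at an interior point, where $\beta_k(v_k)=1$ and $\nabla v_k\neq0$. Lemma 3.2(b) and (3.6) give $v_k\le u\le\delta$ at that point, a contradiction. By symmetry, $|v_k|\le\delta+1/k$.

Let $\kappa=1+C_2\epsilon\le2$, and suppose that the maximum of $v_k(x)-v_k(y)-\kappa d(x,y)$ over $\bar\Omega^2$ exceeds $1/k$. By the bound just proved, it is attained at distinct interior points, and $v_k(x)>v_k(y)$. Apply Lemma 3.2(a) to $v_k/\kappa$. As $\beta_k$ is monotone, (3.6) gives
$$v_k(x)-v_k(y)\le d(x,y)+2^{p-1}C\epsilon|x-y| .$$
This is a contradiction if $C_2=2^{p-1}C/\nu$.

A subsequence of $v_k/\kappa$ therefore converges in $C^1(\bar\Omega)$ to some $v^\epsilon\in K(\varphi)$, and
$$|v^\epsilon-u-\epsilon\kappa^{p-1}\Delta_pv^\epsilon|\le\epsilon M',\qquad M':=M+C_2\|u\|_\infty.\tag{3.7}$$
Put $t=\epsilon(M'+2^{p-1}\|f\|_\infty)$ and $\eta=(v^\epsilon-u-t)^+$. Then $u+\eta=\max(u,v^\epsilon-t)\in K(\varphi)$. By (2.1) and the monotonicity of $a$,
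$$\int f\eta\le\int a(\nabla u)\cdot\nabla\eta\le\int a(\nabla v^\epsilon)\cdot\nabla\eta=-\int\eta\,\Delta_pv^\epsilon .$$
By (3.7), $\Delta_pv^\epsilon>\|f\|_\infty$ on $\{\eta>0\}$. Hence $\eta=0$, and by symmetry $|v^\epsilon-u|\le t$. Now (3.7) bounds $\Delta_pv^\epsilon$ independently of $\epsilon$. By F2, $v^\epsilon\to u$ in $C^1(\bar\Omega)$, so $\Delta_pu\in L^\infty(\Omega)$. Only this qualitative conclusion is used below.

*Step 2: With $\mu:=f+\Delta_pu$, one has $|D^2u|\le C$ a.e. in $\{\mu\ne0\}$.* By (2.1), $u$ maximizes $\int\mu v$ over $K(\varphi)$, and $\mu=0$ a.e. in the open set $\{|\nabla u|<\varphi\}$. By F3, at $|\mu|$-almost every point $u$ is twice differentiable and the identity $\mu=f+Da(\nabla u):D^2u$ holds.

Collapse $\partial\Omega$ to a point $*$, and give $\Omega\cup\{*\}$ the metric
$$\hat d(x,y)=\min\big(d(x,y),\delta(x)+\delta(y)\big),\qquad\hat d(x,*)=\delta(x).$$
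This space is compact, and $K(\varphi)$ is the set of its $1$-Lipschitz functions that vanish at $*$. Add point masses at $*$ to $\mu^+dx$ and $\mu^-dx$ so that the total masses agree. By the Kantorovich–Rubinstein theorem [21, Theorem 1.14], these two measures have a coupling $\Gamma$ with
$$\int\hat d\,d\Gamma=\max_{v\in K(\varphi)}\int\mu v=\int\big(u(x)-u(y)\big)\,d\Gamma(x,y).$$
Thus $u(x)-u(y)=\hat d(x,y)$ for $\Gamma$-a.e. pair. For almost every pair, moreover, $x$ is either $*$ or a point as above with $\mu(x)>0$. Likewise $y$ is either $*$ or such a point with $\mu(y)<0$.

If $x,y\in\Omega$ and $\hat d(x,y)=d(x,y)$, then Lemma 3.2(a) applies to $u$. On the other hand,
$$\Delta_pu(x)-\Delta_pu(y)>f(y)-f(x)\ge-C\min(|x-y|,1).$$
Hence $|D^2u(x)|+|D^2u(y)|\le C$.

In all other cases, $u(x)=\delta(x)$ if $x\ne*$, and $u(y)=-\delta(y)$ if $y\ne*$. Since $\Delta_pu(x)>-f(x)$ and $\Delta_pu(y)<-f(y)$, Lemma 3.2(b), applied to $u$ and to $-u$, bounds the Hessians again. This proves the claim of Step 2. In particular $|\mu|\le C$, and (3.4) follows from F2.

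*Step 3: Proof of (3.5).* Let $x_0\in\bar\Omega$ with $|\nabla u(x_0)|>\tau$. By (3.4) and F3, $D^2u$ is bounded in $L^{2l/\alpha}$ on a relative neighborhood of $x_0$. Its radius and all constants in this step depend only on $\tau$ and the data.

Suppose first that $x_0\in\partial\Omega$. Flatten the boundary, send $x_0$ to $0$, and normalize the leading coefficients at $0$ by a linear map. On a half ball the transformed function $\tilde u$ satisfies
$$\tilde A:D^2\tilde u=\tilde\mu+\tilde f,\qquad\tilde A(0)=I,\qquad\tilde u=0\text{ on }\{x_l=0\}.$$
Here $\tilde A$ and $\tilde f$, which includes the first order terms, are bounded in $C^\alpha$. Also $|\tilde\mu|\le C$, and $|D^2\tilde u|\le C$ a.e. in $\{\tilde\mu\ne0\}$. The odd reflection $w$ of $\tilde u-\tilde f(0)x_l^2/2$ belongs to $W^{2,2l/\alpha}$ and satisfies
$$|\Delta w|\le C\mathbf 1_{\{|D^2w|\le C\}}+e,\qquad e:=C|x|^\alpha(1+|D^2w|).$$
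By Hölder's inequality, the quadratic mean of $e$ over $B_r$ is at most $Cr^{\alpha/2}$. Lemma A.1 now shows that the quadratic means of $D^2u$ over $\Omega\cap B_r(x_0)$ are bounded for all $r$ below a fixed radius.

Now let $x_0\in\Omega$, and let $r_*=\min(\operatorname{dist}(x_0,\partial\Omega),r_1)$ with $r_1=r_1(\tau)$ small. The quadratic mean of $D^2u$ over $B_{r_*}(x_0)$ is bounded. If $r_*=r_1$, this follows from F3. Otherwise it follows from the boundary estimate, with $\tau/2$ in place of $\tau$, at a nearest boundary point. Repeat the preceding argument inside $B_{r_*}(x_0)$, with a linear change of variables and no reflection. Lemma A.1 bounds the quadratic means over all smaller balls centered at $x_0$, and Lebesgue's differentiation theorem gives (3.5).

If $p=2$, then $Da=I$, and Step 3 requires no lower bound on $|\nabla u|$. ∎

*Remark.* Second derivatives can be discontinuous even for smooth $f$ and constant $\varphi$; see section 6. So $C^{1,1}$ is the optimal regularity.

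## 4. Lipschitz stability

In this section $\Lambda$ is fixed, and constants depend on the data, $N$, and $\Lambda$. For $u\in\mathcal S_\Lambda$ define
$$\Omega_u=\{x\in\Omega:|\nabla u|>\nu/2\},\qquad\Omega_u'=\{x\in\Omega:|\nabla u|>3\nu/4\},$$
$$|\psi|_u=\|\psi\|_{L^2(\Omega_u)}+\|\Pi\nabla\psi\|_{L^2(\Omega_u)},$$
where $\Pi(x)$ is the orthogonal projection onto $\nabla u(x)^\perp$. Only derivatives along the level sets of $u$ enter this seminorm. This will allow for the kink in Kim's law.

By Theorem 3.3, the function $\chi=\min(1,(4|\nabla u|/\nu-2)^+)$ is Lipschitz on $\bar\Omega$. It equals $1$ on $\Omega'_u$ and $0$ on $\Omega\setminus\Omega_u$. Extend it to a Lipschitz function $\mathbb R^l\to[0,1]$. By the same theorem there is a bounded Lipschitz vector field $b$ on $\mathbb R^l$ with $b=\nabla u/|\nabla u|^2$ in $\Omega_u$. All these bounds are uniform in $u\in\mathcal S_\Lambda$.

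The following construction is a variant of the integration along transport rays used in the Monge problem [8].

**Lemma 4.1.** *For every Lipschitz function $\psi$ on $\bar\Omega$ there is a Lipschitz function $\theta$, vanishing on $\partial\Omega$ and on $\Omega\setminus\Omega_u$, such that $b\cdot\nabla\theta=\psi$ a.e. in $\Omega_u'$ and*
$$\|\theta\|_1\le C\|\psi\|_1,\qquad\|\theta\|_{H^1}\le C|\psi|_u,\qquad\|\theta\|_{W^{1,\infty}}\le C\|\psi\|_{W^{1,\infty}}.$$

*Proof.* The construction is linear in $\psi$, so by approximation we may assume $\psi\in C^1(\mathbb R^l)$. Let $X_t$ be the flow of $b$. It is uniformly bi-Lipschitz for $|t|\le T:=\|u\|_\infty$. Define
$$Y_s(x)=X_{s-u(x)}(x),\qquad\chi_s(x)=\min_{0\le t\le1}\chi\big(X_{t(s-u(x))}(x)\big),\qquad\theta(x)=\int_0^{u(x)}\psi(Y_s(x))\,\chi_s(x)\,ds .$$
The maps $Y_s(x)$ and $\chi_s(x)$ are Lipschitz in $(s,x)$ for $|s|\le T$. Hence $\theta$ is Lipschitz, obeys the third estimate, and vanishes where $u=0$ or $\chi=0$.

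When $x$ moves along a trajectory of $b$ inside $\Omega'_u$, the value $u(x)$ increases at unit rate, while $Y_s(x)$ and $\chi_s(x)$ do not change. Thus $b\cdot\nabla\theta=\psi$ a.e. in $\Omega'_u$.

Fix $s$, and consider the open set of points $x$ for which $s$ lies strictly between $0$ and $u(x)$ and $\chi_s(x)>0$. As long as the trajectory from $x$ to $Y_s(x)$ is in $\Omega$, it is in $\Omega_u$, and $u$ varies along it at unit rate. It therefore cannot reach $\partial\Omega$. It follows that $Y_s(x)\in\Omega_u$ and $u(Y_s(x))=s$.

The range of $DY_s$ is thus orthogonal to $\nabla u(Y_s)$, and $|\nabla(\psi\circ Y_s)|\le C|\Pi\nabla\psi|\circ Y_s$ a.e. on this set. Also $\nabla\chi_s=0$ a.e. where $\chi_s=0$. Consequently,
$$|\theta|\le\int_{-T}^T(|\psi|\mathbf 1_{\Omega_u})\circ X_t\,dt,\qquad|\nabla\theta|\le C|\psi|\mathbf 1_{\Omega_u}+C\int_{-T}^T\big((|\psi|+|\Pi\nabla\psi|)\mathbf 1_{\Omega_u}\big)\circ X_t\,dt .$$
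A change of variables gives the first two estimates. ∎

We also need a bounded multiplier. Earlier results on multipliers are reviewed in [2, 18].

**Lemma 4.2.** *Let $u\in\mathcal S_\Lambda$, and suppose $u=S(\varphi)$ for a continuous $\varphi:\bar\Omega\to[\nu,\bar\nu]$. Then there is a function $\lambda$ with $0\le\lambda\le C$, vanishing a.e. in $\{|\nabla u|<\varphi\}$, such that $-\operatorname{div}(a(\nabla u)+\lambda\nabla u)=f$.*

*Proof.* Let $\mu=f+\Delta_pu$. The function $u$ maximizes $\int\mu v$ over Lipschitz functions vanishing on $\partial\Omega$, under the convex constraint $(|\nabla v|^2-\varphi^2)/2\le0$ in $L^\infty(\Omega)$. The function $v=0$ is a Slater point. By [16, section 8.3] there is a positive functional $\hat\lambda$ on $L^\infty(\Omega)$ with
$$\hat\lambda(\varphi^2-|\nabla u|^2)=0,\qquad\hat\lambda(\nabla u\cdot\nabla\eta)=\int\mu\eta\tag{4.1}$$
for all Lipschitz $\eta$ vanishing on $\partial\Omega$.

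By the first identity, $\hat\lambda$ annihilates functions that vanish on $\Omega'_u$. For Lipschitz $\psi\ge0$, take $\eta=\theta$ from Lemma 4.1. Then
$$c\,\hat\lambda(\psi)\le\hat\lambda(\psi|\nabla u|^2)=\int\mu\theta\le C\|\psi\|_1 .$$
So the restriction of $\hat\lambda$ to $C(\bar\Omega)$ has a density $0\le\lambda\le C$. For $\eta\in C_c^\infty(\Omega)$ both arguments of $\hat\lambda$ in (4.1) are continuous, and the assertions follow. ∎

**Theorem 4.3.** *Assume* H1, *and let $0\le t\le1$. Let $u,v\in\mathcal S_\Lambda$ satisfy*
$$u=S\big(\varphi_1G(\cdot,u)^t\big),\qquad v=S\big(\varphi_2G(\cdot,v)^t\big),$$
*where $\varphi_1,\varphi_2$ are positive Lipschitz functions and both displayed bounds take values in $[\nu,\bar\nu]$. Then*
$$\mathcal E(u,v)\le C\,|\log(\varphi_2/\varphi_1)|_u ,$$
*with $C$ depending only on the data, $N$, and $\Lambda$. In particular, taking $t=0$,*
$$\mathcal E(S(\varphi_1),S(\varphi_2))\le C\|\varphi_1-\varphi_2\|_{H^1(\Omega)}\qquad\forall\varphi_1,\varphi_2\in\mathcal B_\Lambda.\tag{4.2}$$

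*Proof.* Throughout the proof write $g$ for $tg$. Put $w=v-u$, $\rho=\log(\varphi_2/\varphi_1)$, and $\sigma=\max(|\nabla u|,|\nabla v|)$. Note that $|\rho|\le C$. With the multipliers of Lemma 4.2, the bounded field
$$J=a(\nabla v)-a(\nabla u)+\lambda_v\nabla v-\lambda_u\nabla u$$
is divergence free.

*Step 1: A corrected difference.* Let
$$y=\int_u^ve^{-g(x,s)}\,ds,\qquad P=e^{-g(x,u)}\nabla u,\qquad Q=e^{-g(x,v)}\nabla v .$$
By H1,
$$\nabla y=Q-P-y\,\nabla_xg(x,u)+O(w^2).$$
Let $\zeta$ be the function that Lemma 4.1 assigns to $b\cdot\nabla_xg(x,u)$. Then $\|\zeta\|_{W^{1,\infty}}\le C$. Let $\theta$ be the function that it assigns to $e^{\zeta-g(x,u)}(e^\rho-1)$. Define
$$z=\chi e^\zeta y+(1-\chi)w-\theta,\qquad F=|\rho|\mathbf 1_{\Omega_u}+|\theta|+|\nabla\theta|,\qquad H=|w|+F .$$
The function $z$ is Lipschitz and vanishes on $\partial\Omega$, and $\|F\|_2\le C|\rho|_u$. There are functions $c\le\kappa_1,\kappa_2\le C$ with
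$$z+\theta=\kappa_1w,\qquad\nabla z=\kappa_2\nabla w+O(H).\tag{4.3}$$
In particular $H\le C(|z|+F)$.

*Step 2: Pointwise inequalities.* We claim that, a.e. in $\Omega$,
$$(\lambda_v\nabla v-\lambda_u\nabla u)\cdot\nabla z\ge-CH|\nabla w|-CH^2.\tag{4.4}$$
In $\Omega_u'$ we have $\nabla z=e^\zeta(Q-e^\rho P)+T+O(w^2)$, where
$$T=e^\zeta y\,\big(\nabla\zeta-\nabla_xg(x,u)\big)+e^\zeta(e^\rho-1)P-\nabla\theta .$$
The choice of $\zeta$ and $\theta$ gives $T\cdot\nabla u=0$, and clearly $|T|\le CH$.

Where $\lambda_u>0$, we have $|Q|\le\varphi_2=e^\rho|P|$, so $\nabla u\cdot(Q-e^\rho P)\le0$. Where $\lambda_v>0$, we have $|Q|=\varphi_2\ge e^\rho|P|$, so $\nabla v\cdot(Q-e^\rho P)\ge0$. Thus in $\Omega'_u$ the left side of (4.4) is at least $\lambda_v\nabla w\cdot T-Cw^2$, as required.

Outside $\Omega'_u$ we have $\lambda_u=0$. If $\lambda_v>0$ there, then $|\nabla v|\ge\nu$, so $\nabla v\cdot\nabla w\ge0$ and $|\nabla w|\ge\nu/4$. Now (4.4) follows from (4.3).

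Combining (2.2), (4.3), (4.4), and Young's inequality, we get
$$J\cdot\nabla z\ge c\big(|\nabla w|^2+|\nabla z|^2\big)-C(z^2+F^2)\quad\text{in }\{\sigma>\nu/8\}.\tag{4.5}$$
Where both gradients are small, the corrections and multipliers vanish:
$$z=w,\qquad J=a(\nabla v)-a(\nabla u)\quad\text{in }\{\sigma<\nu/2\}.\tag{4.6}$$
In the latter set, $J\cdot\nabla z>0$ wherever $\nabla z\ne0$. In the overlap of the two sets, $\operatorname{div}(A\nabla z)=0$ with $cI\le A\le CI$.

*Step 3: $\|z\|_2\le C\|F\|_2$.* Suppose that no uniform constant exists. Take a sequence of counterexamples and divide $z_n,F_n,J_n$ by $\|z_n\|_2$. Then $\|z_n\|_2=1$ and $\|F_n\|_2\to0$. The bound (4.5) without its term $|\nabla w|^2$, and the two properties stated after (4.6), survive this normalization. By (3.4), we may assume $\sigma_n\to\sigma$ uniformly on $\bar\Omega$. Define the following subsets of $\bar\Omega$:
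$$O=\{\sigma>\nu/8\},\qquad E=\{\sigma\ge\nu/4\},\qquad\Sigma=\{\sigma=\nu/4\}.$$

Test $\operatorname{div}J_n=0$ with $z_n$. Test it also with $z_n/(k+|z_n|)$, $k>0$, as in the proof of the comparison principle in [10, Chapter 10]. This gives
$$\int_{\{\sigma_n>\nu/8\}}|\nabla z_n|^2\le C,\qquad\int_{\{\sigma_n>\nu/8\}}\frac{|\nabla z_n|^2}{(k+|z_n|)^2}\le C+Ck^{-2}\|F_n\|_2^2 .$$
Cover $O$ by countably many relatively open sets $B$, with $\bar B\subset O$, such that $B\cap\Omega$ is a connected Lipschitz domain. On each of them a subsequence of $z_n$ converges to a function $z$, weakly in $H^1$ and strongly in $L^2$. The limit has zero trace on $O\cap\partial\Omega$, and
$$\int_B|\nabla\log(1+z^\pm/k)|^2\le C\quad\text{for all }k>0 .$$
Suppose $z^\pm$ vanishes on a subset of $B$ of positive measure, or $B$ meets $\partial\Omega$. Then Poincaré's inequality and the limit $k\to0$ force $z^\pm=0$ in $B$. Hence $O$ is the disjoint union of relatively open sets $O_+,O_-,O_0$, on which $z$ is a.e. positive, negative, and zero, respectively. The sets $O_\pm$ do not meet $\partial\Omega$.

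Near $\Sigma$, the $z_n$ solve uniformly elliptic homogeneous equations, with zero values on $\partial\Omega$. By the De Giorgi–Nash estimates [10, Chapter 8], $z_n\to z$ uniformly near $\Sigma$. Thus $z\le0$ on $\Sigma\setminus O_+$. Near a point of $\Sigma\cap O_+$, apply Harnack's inequality to $z_n+\epsilon_n\ge0$ with suitable constants $\epsilon_n\to0$. It shows that $z>0$ on the compact set $\Sigma\cap O_+$.

For every sufficiently small $k>0$ and all large $n$, we therefore have $z_n>2k$ on $\Sigma\cap O_+$ and $z_n<k$ on $\Sigma\setminus O_+$. Define
$$\eta=\begin{cases}k&\text{on }E\cap O_+,\\0&\text{on }E\setminus O_+,\\ \min((z_n-k)^+,k)&\text{on }\bar\Omega\setminus E.\end{cases}$$
This function is constant near each point of $E$. It is Lipschitz on $\bar\Omega$ and vanishes on $\partial\Omega$. Hence
$$0=\int J_n\cdot\nabla\eta=\int_{\{k<z_n<2k\}\setminus E}J_n\cdot\nabla z_n .$$
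For large $n$, $\sigma_n<\nu/2$ outside $E$. So $\nabla\eta=0$ a.e., and $\eta\equiv0$. This means that $E\cap O_+=\emptyset$ and that $z_n\le k$ outside $E$.

The same argument applies to $-z_n$. Thus $E\subset O_0$, so $z_n\to0$ in $L^2(E)$, while $z_n\to0$ uniformly outside $E$. This contradicts $\|z_n\|_2=1$.

*Step 4: Conclusion.* Test $\operatorname{div}J=0$ with $z$. By (2.2), (4.5), and (4.6),
$$\|V(\nabla v)-V(\nabla u)\|_2^2\le C(\|z\|_2^2+\|F\|_2^2).$$
Together with (4.3) and Step 3, this gives $\mathcal E(u,v)\le C\|F\|_2\le C|\rho|_u$. ∎

*Remark.* Let $\Phi:K(\bar\nu)\to\mathcal B_\Lambda$ be a possibly nonlocal operator with $\|\Phi(u)-\Phi(v)\|_{H^1}\le L\|u-v\|_2$. By (4.2), $S\circ\Phi$ is a contraction for $\mathcal E$ when $CL<1$. In the present setting, this removes both the separated structure and the restriction on $p$ from [11, Theorem B.1].

## 5. Algorithm

We first record a locality property. Suppose that $u=S(\varphi)$ is regular and that $\nu\le\varphi,\tilde\varphi\le\bar\nu$. Then
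$$\tilde\varphi=\varphi\text{ in }\Omega_u\quad\Longrightarrow\quad u=S(\tilde\varphi).\tag{5.1}$$
Indeed, $u\in K(\tilde\varphi)$. For $v\in K(\tilde\varphi)$ and small $s>0$, the function $u+s(v-u)$ lies in $K(\varphi)$ and can be used in (2.1).

For $p\ne2$, the bound $G(\cdot,v)$ may fail to be semiconcave at critical points of $v$. We therefore flatten $v$ there. By (3.4) there is $c_0\in(0,1]$, depending only on the data, with the following property: if $r=c_0/\Lambda$, $v\in\mathcal S_\Lambda$, and $|x-y|\le r$, then $|\nabla v(x)-\nabla v(y)|\le\nu/16$.

Fix a smooth partition of unity $\{\phi_i\}$ on $\bar\Omega$, subordinate to balls $B_r(x_i)$ with $x_i\in\bar\Omega$. Choose it with bounded overlap and $|D^j\phi_i|\le Cr^{-j}$ for $j\le2$. Define
$$Rv=\sum_i\phi_i\,\big(t_iv+(1-t_i)v(x_i)\big),\qquad t_i=\min\big(1,(16|\nabla v(x_i)|/\nu-2)^+\big).$$
When $p=2$, one may simply take $Rv=v$. In both cases we extend $Rv$ to $\mathbb R^l$ by Stein's extension operator, which is bounded on both $W^{1,\infty}$ and $W^{2,\infty}$ [20, Chapter VI].

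**Lemma 5.1.** *Assume* H1 *and* H2. *There is $\Lambda_0\ge N$, depending on the data and $N$, such that the following hold for $\Lambda\ge\Lambda_0$ and $u,v\in\mathcal S_\Lambda$:*

(a) *$Rv=v$ on $\{|\nabla v|\ge\nu/4\}$;*

(b) *$G(\cdot,Rv)\in\mathcal B_\Lambda$;*

(c) *$|g(\cdot,Rv)-g(\cdot,u)|_u\le C_\Lambda\,\omega\,\mathcal E(u,v)$.*

*Proof.* If $|\nabla v(x)|\ge\nu/4$, then $t_i=1$ for every ball containing $x$. This proves (a).

If $t_i>0$, then $|\nabla v|>\nu/16$ on $\Omega\cap B_r(x_i)$, so $|D^2v|\le C\Lambda$ there. Each function $t_iv+(1-t_i)v(x_i)$ differs from $v$ by at most $Cr$ on its ball, and $\sum_iD^j\phi_i=0$ for $j=1,2$. It follows that
$$\|Rv\|_{W^{1,\infty}}\le C,\qquad\|Rv\|_{W^{2,\infty}}\le C\Lambda,$$
with $C$ independent of $\Lambda$. Apply the chain rule to mollifications of $g$. By H1 and H2, the function $g(\cdot,Rv)$ is $C_3$-Lipschitz and has Hessian at most $C_3\Lambda I$, with $C_3$ independent of $\Lambda$. So (b) holds for $\Lambda\ge\Lambda_0:=\max(C_3,N)$.

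For (c), let $g$ be smooth. Since $\Pi\nabla u=0$,
$$\Pi\nabla\big(g(\cdot,Rv)-g(\cdot,u)\big)=\Pi\big(\nabla_xg(\cdot,Rv)-\nabla_xg(\cdot,u)\big)+\partial_sg(\cdot,Rv)\,\Pi\nabla(Rv-u).$$
The left side of (c) is thus at most $C\omega\|Rv-u\|_{H^1(\Omega_u)}$. By mollification this holds for general $g$.

By (2.2), (3.4), and interpolation, there is $\beta>0$ such that
$$\|u-v\|_{C^1(\bar\Omega)}\le C_\Lambda\,\mathcal E(u,v)^\beta\qquad\forall u,v\in\mathcal S_\Lambda.\tag{5.2}$$
If $\|\nabla(u-v)\|_\infty\le\nu/4$, then $Rv=v$ in $\Omega_u$, and (2.2) gives $\|Rv-u\|_{H^1(\Omega_u)}\le C\mathcal E(u,v)$. Otherwise (5.2) bounds $\mathcal E(u,v)$ from below, while $\|Rv-u\|_{H^1}\le C$. In both cases (c) follows. ∎

From now on $\Lambda\ge\Lambda_0$ is fixed.

**Lemma 5.2.** *For $\varphi\in\mathcal B_\Lambda$ and $0\le t\le1$, there is exactly one $u\in\mathcal S_\Lambda$ with $u=S(G(\cdot,u)^t\varphi^{1-t})$.*

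*Proof.* The restrictions to $\bar\Omega$ of the logarithms of elements of $\mathcal B_\Lambda$ form a compact convex subset of $C(\bar\Omega)$. By Lemma 5.1(b), the map
$$\psi\mapsto t\,g(\cdot,RS(e^\psi))+(1-t)\log\varphi$$
sends this set into itself. By F1 and (3.4), $\psi\mapsto S(e^\psi)$ is continuous into $C^1(\bar\Omega)$. Also $R$ is continuous from $C^1(\bar\Omega)$ to $C(\bar\Omega)$. Schauder's theorem gives $u\in\mathcal S_\Lambda$ with $u=S(G(\cdot,Ru)^t\varphi^{1-t})$. By (5.1) and Lemma 5.1(a), $Ru$ may be replaced by $u$. Uniqueness follows from Theorem 4.3. ∎

Write $[n]_j=2^j\lfloor n/2^j\rfloor$ for the largest multiple of $2^j$ not exceeding $n$.

---

**Algorithm 1.**

1. **Initialization.** Choose an integer $m\ge1$ and $u_0\in\mathcal S_\Lambda$, for instance $u_0=S(\nu)$. Set $n=0$.
2. **Subproblem.** Compute
$$\varphi_n=\prod_{j=0}^{m-1}G\big(\cdot,Ru_{[n]_j}\big)^{1/m},\qquad u_{n+1}=S(\varphi_n).$$
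3. **Update.** Increase $n$ by one and go to step 2.

---

Each iteration solves one convex problem of the form (2.1), and at most $m$ iterates are stored. By Lemma 5.1(b), all iterates lie in $\mathcal S_\Lambda$.

**Theorem 5.3.** *Assume* H1 *and* H2, *and let $\Lambda\ge\Lambda_0$. Then $(\mathrm P_{\rm QVI})$ has exactly one regular solution $u^*$, and $u^*\in\mathcal S_\Lambda$. There are constants $C_*,\omega_0>0$, depending only on the data, $N$, and $\Lambda$, with the following properties.*

(i) *Let $m\ge C_*\omega$. For every $u_0\in\mathcal S_\Lambda$, Algorithm* 1 *satisfies*
$$\mathcal E(u_{n+2^{m-1}},u^*)\le\tfrac12\,\mathcal E(u_n,u^*)\quad\text{whenever }2^{m-1}\text{ divides }n.\tag{5.3}$$
*Moreover, $\mathcal E(u_n,u^*)\le C_m2^{-n/2^{m-1}}\mathcal E(u_0,u^*)$ for all $n$, with $C_m$ independent of $n$ and $u_0$. The whole sequence converges to $u^*$ R-linearly in $C^1(\bar\Omega)$.*

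(ii) *Let $\omega\le\omega_0$. Then the unmodified iteration $u_{n+1}=S(G(\cdot,u_n))$, started at $u_0=S(G(\cdot,0))$, satisfies $\mathcal E(u_{n+1},u^*)\le\frac12\mathcal E(u_n,u^*)$ for all $n$.*

*Proof.* The first assertion is Lemma 5.2 with $t=1$. Uniqueness among all regular solutions follows because the classes $\mathcal S_\Lambda$ increase with $\Lambda$.

*Step 1: Intermediate problems.* For $0\le k\le m$, let $v_{k,n}\in\mathcal S_\Lambda$ be the solution, given by Lemma 5.2, of
$$v=S\Big(G(\cdot,v)^{k/m}\prod_{j=k}^{m-1}G(\cdot,Ru_{[n]_j})^{1/m}\Big).$$
Then $v_{0,n}=u_{n+1}$ and $v_{m,n}=u^*$. Also, $v_{k,n}$ depends on $n$ only through $[n]_k$.

Let $k<m$ and $2^k\mid n$. Apply Theorem 4.3 with $t=k/m$ to $u=v_{k+1,n}$ and $v=v_{k,n}$, including one factor $G(\cdot,u)^{1/m}$ in $\varphi_1$. Then
$$\log(\varphi_2/\varphi_1)=\frac1m\big(g(\cdot,Ru_n)-g(\cdot,u)\big).$$
Lemma 5.1(c) gives
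$$\mathcal E(v_{k,n},v_{k+1,n})\le\frac{C\omega}m\,\mathcal E(u_n,v_{k+1,n})\le\frac15\,\mathcal E(u_n,v_{k+1,n}),\tag{5.4}$$
provided $m\ge C_*\omega$ with $C_*:=5C$. The constant $C$ is independent of $k$, $m$, and $n$.

*Step 2: Induction over the dyadic levels.* We claim that for $0\le k<m$,
$$\mathcal E(u_{n+2^k},v_{k,n})\le\tfrac14\,\mathcal E(u_n,v_{k,n})\quad\text{whenever }2^k\mid n.\tag{5.5}$$
For $k=0$ the left side is zero. Assume (5.5) at level $k$, let $2^k\mid n$, and put $e=\mathcal E(u_n,v_{k+1,n})$. By (5.4) and the triangle inequality,
$$\mathcal E(u_{n+2^k},v_{k+1,n})\le\tfrac14\big(1+\tfrac15\big)e+\tfrac15e=\tfrac12e.\tag{5.6}$$
If $2^{k+1}\mid n$, then $v_{k+1,n+2^k}=v_{k+1,n}$. Applying (5.6) at $n$ and at $n+2^k$ gives (5.5) at level $k+1$. This completes the induction, and (5.6) with $k=m-1$ is (5.3).

*Step 3: The remaining iterates.* Theorem 4.3 with $t=0$ and Lemma 5.1(c) give
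$$\mathcal E(u_{n+1},u^*)\le C\omega\max_{0\le j<m}\mathcal E(u_{[n]_j},u^*).$$
All indices on the right lie between $[n]_{m-1}$ and $n$. Within a block of $2^{m-1}$ iterations the error therefore grows by at most a fixed factor. Together with (5.3) and (5.2), this proves (i).

*Step 4: Weak coupling.* Let $C_*\omega\le1$. Run Algorithm 1 with $m=1$ from $u_0=S(G(\cdot,0))\in\mathcal S_\Lambda$. We have $\|\varphi_n-G(\cdot,0)\|_\infty\le C\omega$. If $\omega_0$ is small enough, F1 and (3.4) imply $\|\nabla(u_n-u_0)\|_\infty\le\nu/8$ for all $n$. Then $|\nabla u_n|>\nu/4$ in $\Omega_{u_{n+1}}$, so $Ru_n=u_n$ there. By (5.1), $u_{n+1}=S(G(\cdot,u_n))$. The two iterations coincide, and (ii) follows from (5.3). ∎

*Remark.* Algorithm 1 can be read as an iterative form of the classical method of continuity [10, section 5.2; 17]. The dyadic schedule runs all $m$ stages of the continuation in one loop, and none of the intermediate QVIs is ever solved.

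## 6. An example

The smallness assumption in Theorem 5.3(ii) reflects a real defect of (1.1).

**Proposition 6.1.** *For $l=1$ and $p=2$, there are smooth $f$ and $G$ satisfying the hypotheses of section* 2 *for which $u\mapsto S(G(\cdot,u))$ has orbits of period four in every $C^1$ neighborhood of the regular solution.*

*Proof.* Let $\Omega=(-3,3)$ and $f(x)=2x$ in $\Omega$. For continuous positive $\varphi$,
$$S(\varphi)'=\max\big(-\varphi,\min(c-x^2,\varphi)\big),$$
where $c$ is chosen so that this function has integral zero. For $\varphi\equiv1$, the integral is negative at $c=2$, positive at $c=3$, and strictly increasing in between. Hence $c\in(2,3)$, and $u^*=S(1)$ satisfies $u^*(x)=x$ on $[-1,1]$. Its second derivative jumps where $c-x^2=\pm1$.

Let $\psi$ be continuous, uniformly small, and supported in $(-1,1)$. For $\varphi=1+\psi$ the constant $c$ changes little, so the constraint remains active on $[-1,1]$. Outside $[-1,1]$ the function $S(\varphi)'$ is even. Therefore $w=S(1+\psi)-u^*$ is determined on $[-1,1]$ by
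$$w'=\psi,\qquad w(-1)+w(1)=0 .$$

Choose a smooth $B$ with $B'$ supported in $(-1,1)$, $B(-1)=0$, and $B(1)=\pi$. Let $G(x,s)=1+B'(x)\vartheta(s-x)$, where $\vartheta\in C_c^\infty(\mathbb R)$ equals the identity near $0$ and $\sup|B'|\sup|\vartheta|\le1/2$. Then $u^*$ is the regular solution of $(\mathrm P_{\rm QVI})$.

Start (1.1) at $u_0=S(1+\epsilon(\cos B)')$ with small $\epsilon>0$. On $[-1,1]$ the errors $w_n=u_n-u^*$ satisfy $w_{n+1}'=B'w_n$ and $w_{n+1}(-1)+w_{n+1}(1)=0$. They are therefore
$$\epsilon\cos B,\quad\epsilon\sin B,\quad-\epsilon\cos B,\quad-\epsilon\sin B,\quad\epsilon\cos B,\ \dots$$
Thus $u_4=u_0$, and the orbit tends to $u^*$ in $C^1$ as $\epsilon\to0$. ∎

Theorem 5.3(i) applies to this example, so Algorithm 1 with $m$ large converges from these same starting points.

## 7. Discussion and open problems

Theorem 5.3 is a function space result with exactly solved subproblems. The constant $C_*$ comes from a compactness argument and is not explicit, and the guaranteed rate deteriorates quickly with $m$. We make no claim about practical efficiency. An adaptive choice of $m$, and an analysis that includes the penalization and discretization used in [11], remain to be developed.

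Uniqueness was proved only among regular solutions. For $p=2$ these are exactly the solutions in $W^{2,\infty}(\Omega)$.

The hypotheses exclude domains with corners, such as the square used in the experiments of [11]. They also exclude Kim's law with a nonconstant $h$, whose kink need not follow a level set of $u$. Finally, Step 2 of Theorem 3.3 uses the Lipschitz continuity of $f$, and we leave open whether (3.5) holds for Hölder continuous loads.

## Appendix A. A pointwise second derivative estimate

The following principle is due to Andersson, Lindgren, and Shahgholian [1] and to Figalli and Shahgholian [9]. We include a proof of the form needed above. Write $\langle h\rangle_r=(|B_r|^{-1}\int_{B_r}|h|^2)^{1/2}$.

**Lemma A.1.** *Let $K,\beta>0$, and let $w\in H^2(B_{r_*})$ satisfy $\langle D^2w\rangle_{r_*}\le K$. Suppose that*
$$|\Delta w|\le K\mathbf 1_{\{|D^2w|\le K\}}+e\quad\text{a.e.},\qquad\langle e\rangle_r\le K(r/r_*)^\beta\quad\text{for }r\le r_* .$$
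*Then $\langle D^2w\rangle_r\le C(l,\beta)K$ for all $r\le r_*$.*

*Proof.* By scaling, assume $K=r_*=1$. Let $r_j=\vartheta^j$, with $\vartheta\le1/2$ to be chosen. Let $M_j$ be the mean of $D^2w$ over $B_{r_j}$, and put $o_j=\langle D^2w-M_j\rangle_{r_j}$.

In $B_{r_j}$, write $w$ as the sum of a harmonic function and the Newtonian potential of $\mathbf 1_{B_{r_j}}\Delta w$. The interior estimates for the former and the $L^2$ Hessian estimate for the latter give
$$o_{j+1}\le C\vartheta\,o_j+C\vartheta^{-l/2}\langle\Delta w\rangle_{r_j}.$$
Fix $\vartheta$ with $C\vartheta\le1/4$. Since $\langle\Delta w\rangle_{r_j}\le2$, the $o_j$ are bounded.

If $|M_j|>1$, Chebyshev's inequality gives $\langle\Delta w\rangle_{r_j}\le o_j/(|M_j|-1)+r_j^\beta$. Hence there is $M_*\ge1$ such that
$$|M_j|>M_*\quad\Longrightarrow\quad o_{j+1}\le\tfrac12o_j+Cr_j^\beta .$$
Given $j$, let $i\le j$ be the last index with $|M_i|\le M_*$. It exists because $|M_0|\le1$. The implication above yields $\sum_{i\le n<j}o_n\le C$. Since $|M_{n+1}-M_n|\le Co_n$, we obtain $|M_j|\le M_*+C$. This proves the claim for $r=r_j$, and hence for all $r\le1$. ∎
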